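# Risk Guarantees Below the Optimal Chernoff Bound in Markov Decision Processes, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Moldovan and Abbeel compute a policy, together with a high-probability bound on its cost, that is within ε of the best Chernoff bound of any policy. Their running time is proportional to 1/ε. We obtain a tighter guarantee in time proportional to log³(1/ε). On rational inputs we remove the error altogether. In polynomial time we find a policy whose percentile is at most the optimal conditional value at risk (CVaR). We also find a policy whose CVaR is at most the optimal second-moment tail bound. Both benchmarks are at most the optimal Chernoff bound, and both can be smaller by an arbitrary factor. The policies are deterministic and use a small counter.

## 1 Introduction

A planner who acts only once needs more than a good average. The planner needs a policy and a number v such that the total cost exceeds v with probability at most δ. A traveler, for instance, wants a route together with an arrival time that can be promised. The smaller v is, the more useful the promise.

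Finding the smallest v in a Markov decision process (MDP) is difficult: even evaluating the percentile of a fixed policy is PP-hard [10]. Moldovan and Abbeel [1] therefore minimize a Chernoff bound, also known as entropic value at risk [2]. Their two theorems together give a valid v within ε of the optimal Chernoff bound, using O(1/ε) runs of exponential utility optimization. This leaves two losses, the tolerance ε and the looseness of the bound.

Later work refined the grid of risk parameters and extended the method to discounting, still with O(1/ε) runs [3, 4]. The method of [5] traces the policies that are optimal for some exponential utility, at a cost that depends on their number. Percentiles and CVaR can be optimized directly by adding the accumulated cost to the state [6, 7]. This is pseudo-polynomial, and its discretizations take time polynomial in 1/ε [8, 9]. We know of no earlier algorithm that guarantees a percentile within ε of the optimal Chernoff bound in time polynomial in the input size and log(1/ε).

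Our method makes one loss pay for the other. We certify one risk measure, compete against the optimum of a slightly more conservative one, and charge the rounding errors to the gap between them. The difficulty is that this gap can be arbitrarily small, so uniform error bounds do not suffice. The result is a "sandwich" guarantee, in the spirit of the Lovász number of a graph [17].

We build on budget augmentation [6, 7], the sparse monotone value functions of Halman et al. [11], dithering [12], and pessimistic estimators [13]. There are two new ingredients. The first is a thinning rule whose error is charged to a more distant part of the tail. The second is a coupling that converts trajectory-dependent rounding errors into one common shift of the CVaR threshold, at no expected cost.

## 2 Background and Notation

The MDP has finite state and action spaces 𝒮 and 𝒜, horizon h, and initial state s₀. For each time, state and action, the pair (S_{t+1}, G_t) of next state and cost is drawn from an explicit finite list. Let m be the total length of these lists. When transitions determine costs, m ≤ h|𝒮|²|𝒜|.

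After a shift, 0 ≤ G_t ≤ R/h, so the total cost J = Σ_{t<h} G_t lies in [0, R]. Policies may randomize and may use the whole history, including realized costs.

Fix δ ∈ (0,1) and put B = 5R/(1−δ). For a policy π and 0 < α < ∞, define

$$Q_0(\pi)=\min\{v:P_\pi(J>v)\le\delta\},\qquad Q_\alpha(\pi)=\inf_{b\in\mathbb R}\Big\{b+\big(E_\pi(J-b)_+^\alpha/\delta\big)^{1/\alpha}\Big\}.$$

Thus Q₀ is the percentile and Q₁ is CVaR [15]. The Chernoff functional of [1] is

$$C(\pi)=\inf_{\theta>0}K_\theta(\pi),\qquad K_\theta(\pi)=\theta\log E_\pi e^{J/\theta}-\theta\log\delta .$$

Pinelis [14, Theorems 2.3 and 2.4] proves that

$$0\le Q_0(\pi)\le Q_\alpha(\pi)\le Q_{\alpha'}(\pi)\le C(\pi)\le R\qquad(0<\alpha\le\alpha'<\infty).\tag{1}$$

(His Q₀ is the largest quantile, which is at least ours.) We write Q\*_α and C\* for the infima over all policies.

## 3 The Chernoff Bound as a Benchmark

The guarantee of [1] is P(J > v) ≤ δ with v ≤ C\* + ε. By (1), every part of the following theorem implies it.

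**Theorem 1.** *Let γ ∈ (0,1], ε ∈ (0,R], and ℓ = log(2mR/(εγδ(1−δ))). For each of the following guarantees, a deterministic algorithm returns a deterministic policy π̂ and a number v that satisfy it.*

*(i) P_π̂(J > v) ≤ δ and v ≤ Q\*_γ + ε, in O(mhℓ³/γ) arithmetic operations.*

*(ii) Q₁(π̂) ≤ v ≤ Q\*_{1+γ} + ε, in O(mhℓ³/γ) arithmetic operations.*

*(iii) For rational input and either j ∈ {0,1}, in time polynomial in the bit length of the input,*

$$Q_j(\hat\pi)\le v\le Q^*_{j+1}\le C^*.$$

*(iv) For any η ∈ [ε,R], both Q₁(π̂) ≤ v ≤ C\* + ε and C(π̂) ≤ C\* + 3η, in O(mh(B/η)³ℓ⁵) arithmetic operations and evaluations of exp and log.*

The proof is in the Appendix and uses the two theorems of Section 4.

With γ = 1, parts (i) and (ii) replace the factor R/ε in the running time of [1] by hℓ³. For costs in [0,1] we have R = h, so 1/ε becomes ℓ³, while the benchmark also improves. Part (ii) matters because a Chernoff bound controls the mean of the worst outcomes as well as the percentile, and we keep that control. Part (i) extends to arbitrary bounded cost distributions (Appendix A.1).

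The policies in (i) and (ii) are not Markov: they carry a counter with O(hℓ/γ) values. We also do not compute C\* itself any faster. Part (iv) shows that near-optimality for C can be kept alongside the high-precision certificate, but its dependence on η is worse than that of [1].

The condition γ > 0 is necessary unless FP = #P, by a standard counting argument (compare [10]). Let G_t be 0 or an integer c_t with equal probability, and let δ = k/2^h. Then Q₀ is the (k+1)-st largest subset sum, and kQ₁ is the sum of the k largest. With γ = 0 and exponentially small ε, part (i) or (ii) would determine these numbers. Bisection on k would then count knapsack solutions.

## 4 Computing the Certified Policy

We run value iteration with a remaining budget, at logarithmically many scales. One run takes a scale d ≤ 2B, with mesh Δ = d/(h+1). It also takes a positive multiple D of Δ and tolerances λ ∈ (0,1] and ζ > 0. Put

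$$\kappa=\frac{\lambda}{2(h+1)},\qquad \rho=\frac{\zeta}{2(h+1)}.$$

Costs are rounded in one of two ways:

- *upward:* Ĝ_t = Δ⌈G_t/Δ⌉;
- *dithered:* Ĝ_t = Δ⌊G_t/Δ + ω_t⌋, where the seeds ω_t are independent and uniform on [0,1).

Let Ĵ = Σ Ĝ_t. Budgets at time t lie in

$$X_t=\{x\in\Delta\mathbb Z:\ x\ge -B-\Delta-t(R/h+\Delta)\}.$$

Then x − Ĝ_t ∈ X_{t+1} whenever x ∈ X_t, and all budgets are at least −4B.

**Thinning.** Let g be nonnegative and nonincreasing on X_t. Its first *knot* is y₀ = min X_t. The knot y_{i+1} is the least x ∈ X_t, if there is one, with

$$g(x)+\kappa g(x+D)+\rho<g(y_i).\tag{2}$$

The *thinning* ĝ(x) is the value of g at the largest knot not exceeding x. By construction,

$$g(x)\le\hat g(x)\le g(x)+\kappa g(x+D)+\rho.\tag{3}$$

Taking D = ρ = 0 gives the multiplicative rule of [11]. The displacement D is what allows us to absorb the error.

**Tables.** Given a nonincreasing terminal loss φ: X_h → [0,M], define

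$$g_h(s,x)=\varphi(x),\qquad g_t(s,x)=\min_a E\big[U_{t+1}(S_{t+1},x-\hat G_t)\mid s,a\big],$$

where U_t(s,·) is the thinning of g_t(s,·). All these functions are nonincreasing and take values in [0,M].

The *table policy* starts at a knot Y₀ = b of U₀(s₀,·). At time t it plays a minimizing action for g_t(S_t,Y_t). It then sets Y_{t+1} to the largest knot of U_{t+1}(S_{t+1},·) not exceeding Y_t − Ĝ_t.

---

**Algorithm 1** Certified planning

Set λ = γ/8. Set ζ = δγε/(4B) for part (i), and ζ = δε/2 for part (ii).

For each d = 2^i γε/256 with i ≥ 0 and d ≤ 2B, set D = ⌈258/γ⌉d and do the following.

- *Part (i).* Build the tables with upward rounding and φ(x) = 1{x < 0}. Let v_d be the least knot b with U₀(s₀,b) ≤ δ. Let π_d be the table policy from b.
- *Part (ii).* Build the tables with dithered rounding and φ(x) = ½((d−x)₊ + (−d−x)₊). Let v_d be the minimum of b + U₀(s₀,b)/δ over knots. Let π_d be the policy of Theorem 3 for u(x) = x₊.

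Return the pair (π_d, v_d) with the least v_d.

---

**Theorem 2.** *Under either rounding rule:*

*(i) The table policy from b satisfies Y_h ≤ b − Ĵ and Eφ(Y_h) = U₀(s₀,b).*

*(ii) For every policy π and every b ∈ X₀,*

$$U_0(s_0,b)\le E_\pi\varphi(b-\hat J)+\lambda E_\pi\varphi(b+D-\hat J)+\zeta.$$

*(iii) Each table has at most n = O((D/Δ + h/λ) log(2 + M/ρ)) knots. Given the terminal knots, all tables can be built in O(mn log(mn)) operations.*

*Proof.* (i) We have Y_{t+1} ≤ Y_t − Ĝ_t. Since U_t = g_t at knots, U_t(S_t,Y_t) is a martingale that ends at φ(Y_h).

(ii) Fix a history of π that ends in state s at time t. Let H_t(x) be the conditional expectation of φ(x − Σ_{i≥t} Ĝ_i), and put β_t = (1+κ)^{h+1−t}. We show by backward induction that

$$U_t(s,x)\le H_t(x)+(\beta_t-1)H_t(x+D)+(h+1-t)\beta_t\rho.\tag{4}$$

First,

$$g_t(s,x)\le H_t(x)+(\beta_{t+1}-1)H_t(x+D)+(h-t)\beta_{t+1}\rho.$$

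For t = h this is an equality. For t < h it follows by averaging (4) at time t+1 over the action of π and its outcome. Since H_t is nonincreasing, the same bound gives

$$g_t(s,x+D)\le\beta_{t+1}H_t(x+D)+(h-t)\beta_{t+1}\rho.$$

Substituting both bounds into (3) proves (4). Finally, β₀ ≤ e^{λ/2} ≤ 1+λ ≤ 2.

(iii) Every knot but the last has value above ρ. Each level set I_k = {x : 2^kρ < g(x) ≤ 2^{k+1}ρ} consists of consecutive lattice points. So at most D/Δ of its points have x + D ∉ I_k. By (2), at every other knot in I_k, except possibly the first, g has dropped by more than κ2^kρ since the previous knot. Hence I_k contains at most 1 + D/Δ + 1/κ knots. Summing over k ≥ 0 gives n.

The jumps of g_t(s,·) occur at successor knots shifted by rounded costs, at most 2n points per listed outcome. Sort these points and sweep through them, keeping the action values in a heap. A second sweep, through the jumps of g(x) + κg(x+D), selects the knots. ∎

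Every φ that we use vanishes beyond a point of size O(Bℓ), and (2) is monotone in x. Each terminal knot can therefore be found by O(ℓ) bisection steps.

Upward rounding suffices for percentiles. For CVaR it introduces a bias that the gap between benchmarks need not cover. Unbiased rounding is not enough by itself either, because the policy reacts to the rounding errors. The next theorem resolves this.

Let u: ℝ → [0,∞) be convex and nondecreasing. Define

$$u_r(x)=\tfrac12\big(u(x-r)+u(x+r)\big),\qquad O_u(\pi)=\inf_b\{b+E_\pi u(J-b)/\delta\}.$$

The second functional has the form of an optimized certainty equivalent [16], and equals Q₁ when u(x) = x₊. Convexity gives the chord bound

$$u(x+\xi)\le u_r(x)+\xi\,\frac{u(x+r)-u(x-r)}{2r}\qquad(|\xi|\le r).\tag{5}$$

**Theorem 3.** *Build the tables with dithered rounding and φ(x) = u_d(−x). Let v_d = min_{b∈X₀}{b + U₀(s₀,b)/δ}; this minimum is attained at a knot.*

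*(i) In O(mn log(mn)) operations, one can fix the seeds so that the resulting deterministic table policy π_d satisfies O_u(π_d) ≤ v_d.*

*(ii) For every policy π and every real c ≥ −B,*

$$v_d\le c+\frac{E_\pi\big[u_{2d}(J-c)+\lambda u_{2d}(J-c-D)\big]+\zeta}{\delta}.$$

*Proof.* (i) Start the table policy at a minimizing knot b. Put

$$\sigma_t=\Delta(2\omega_t-1),\qquad \xi_t=\sigma_t-(\hat G_t-G_t),\qquad \Xi_t=\sum_{i<t}\xi_i.$$

Let f be the fractional part of G_t/Δ. There are two cases.

- If the cost is rounded down, then ω_t is uniform on [0,1−f) and Ĝ_t − G_t = −fΔ. So ξ_t/Δ is uniform on [−(1−f), 1−f).
- If it is rounded up, then ω_t is uniform on [1−f,1) and Ĝ_t − G_t = (1−f)Δ. So ξ_t/Δ is uniform on [−f,f).

Thus |ξ_t| ≤ Δ for every seed. The policy uses ω_t only through Ĝ_t. Hence *ξ_t has mean zero given the entire record of states, actions, costs and rounded costs*. This remains true when other seeds are fixed.

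The sum σ = Σσ_t depends only on the seeds. By Theorem 2(i),

$$J-(b-\sigma)=\hat J-b+\Xi_h\le -Y_h+\Xi_h.$$

Let ψ(y) = (u(d−y) − u(−d−y))/(2d). Fix all the seeds ω, and use the threshold b − σ in the definition of O_u. Since |Ξ_h| ≤ d, inequality (5) gives

$$O_u(\pi_\omega)\le\Phi(\omega):=b-\sigma+E\big[\varphi(Y_h)+\psi(Y_h)\,\Xi_h\mid\omega\big]/\delta.$$

When we average over the seeds, both σ and ψ(Y_h)Ξ_h have mean zero. So EΦ = v_d, and it remains to find ω with Φ(ω) ≤ v_d.

One backward pass computes Ψ_t(s,y) = E[ψ(Y_h) | S_t = s, Y_t = y] under random seeds. Suppose that ω₀,…,ω_{t−1} have been fixed. We maintain

$$\mu_t(s,y)=P(S_t=s,Y_t=y),\qquad \nu_t(s,y)=E[\Xi_t\,1\{S_t=s,Y_t=y\}].$$

By the mean-zero property and the Markov property of (S_t,Y_t), the average of Φ over the remaining seeds is

$$\Phi_t=b-\sum_{i<t}\sigma_i+\frac1\delta\sum_{s,y}\big(\mu_tU_t+\nu_t\Psi_t\big)(s,y).$$

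Consider an outcome of probability p that leads from (s,y) to (s′,y′). It adds pμ_t(s,y) to μ_{t+1}(s′,y′), and adds p(ν_t(s,y) + μ_t(s,y)ξ_t) to ν_{t+1}(s′,y′). Its contribution to Φ_{t+1} is therefore affine in ω_t on each side of the point 1−f.

Sort these points and sweep through [0,1). On each resulting interval, the average of Φ_{t+1} equals its value at the midpoint. Choosing the best midpoint as ω_t gives Φ_{t+1} ≤ Φ_t. After h steps, Φ(ω) = Φ_h ≤ Φ₀ = v_d. There are O(mn) contributions in total, which gives the running time.

(ii) Let π ignore the seeds. Independently, round c to a neighboring lattice point b ∈ X₀ with Eb = c. Average Theorem 2(ii) over b.

Given the trajectory of π, the mean of φ(b − Ĵ) is the mean of u(J − c + ξ), where ξ = (Ĵ − J) + (c − b) ± d with a fair sign. This ξ has conditional mean zero, and |ξ| ≤ 2d. By (5), that mean is at most u_{2d}(J − c). The term displaced by D is bounded in the same way. ∎

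## 5 Examples

We report no experiments, but two calculations show how the benchmarks differ.

For a Gaussian cost and δ = 0.01, the percentile, CVaR and Chernoff bound lie about 2.33, 2.67 and 3.03 standard deviations above the mean. Part (i) with γ = 1 thus removes about half of the Chernoff bound's excess.

Rare events produce much larger differences. Suppose that one action costs 1 with probability δ^k and 0 otherwise, while another costs 1/(2k) surely. With L = log(1/δ), the first action has

$$K_\theta\ge\max\{\theta L,\ 1-(k-1)\theta L\}\ge 1/k.$$

So the Chernoff-optimal policy takes the second action, and its percentile is C\* = 1/(2k). Taking b = 0 for the first action shows that Q\*₁ ≤ δ^{k−1} and Q\*₂ ≤ δ^{(k−1)/2}. Both certificates of Theorem 1(iii) are therefore exponentially small in k.

## 6 Conclusion

The percentile and CVaR guarantees of the best Chernoff policy can be matched or improved, with no error, in polynomial time. The price is a small counter in the policy. For Q₀ and Q₁, any positive increase in the order of the benchmark gives polylogarithmic dependence on the accuracy. We leave open whether the same holds for every Q_α.

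## References

[1] T. M. Moldovan and P. Abbeel. Risk aversion in Markov decision processes via near-optimal Chernoff bounds. *NIPS*, 2012.

[2] A. Ahmadi-Javid. Entropic value-at-risk: a new coherent risk measure. *J. Optim. Theory Appl.*, 155, 2012.

[3] J. L. Hau, M. Petrik, M. Ghavamzadeh, and R. Russel. RASR: risk-averse soft-robust MDPs with EVaR and entropic risk. arXiv:2209.04067, 2022.

[4] J. L. Hau, M. Petrik, and M. Ghavamzadeh. Entropic risk optimization in discounted MDPs. *AISTATS*, 2023.

[5] A. Marthe, S. Bounan, A. Garivier, and C. Vernade. Efficient risk-sensitive planning via entropic risk measures. arXiv:2502.20423, 2025.

[6] C. Wu and Y. Lin. Minimizing risk models in Markov decision processes with policies depending on target values. *J. Math. Anal. Appl.*, 231, 1999.

[7] N. Bäuerle and J. Ott. Markov decision processes with average-value-at-risk criteria. *Math. Methods Oper. Res.*, 74, 2011.

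[8] K. Wang, N. Kallus, and W. Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. *ICML*, 2023.

[9] A. Muni, V. Taboga, E. Derman, P.-L. Bacon, and E. Delage. Reward redistribution for CVaR MDPs using a Bellman operator on L-infinity. arXiv:2602.03778, 2026.

[10] M. Alipour-Vaezi, H. Zhong, and S. Khodadadian. Risk-sensitive reinforcement learning with smoothed quantile objectives. arXiv:2608.22227, 2026.

[11] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi. Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM J. Discrete Math.*, 28, 2014.

[12] L. G. Roberts. Picture coding using pseudo-random noise. *IRE Trans. Inf. Theory*, 8, 1962.

[13] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *J. Comput. Syst. Sci.*, 37, 1988.

[14] I. Pinelis. An optimal three-way stable and monotonic spectrum of bounds on quantiles. arXiv:1310.6025, 2013.

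[15] R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2, 2000.

[16] A. Ben-Tal and M. Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. *Math. Finance*, 17, 2007.

[17] M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1, 1981.

## Appendix: Proof of Theorem 1

Algorithm 1 uses O(ℓ) scales. At each scale, D/Δ = O(h/γ) and log(2 + M/ρ) = O(ℓ), so n = O(hℓ/γ). Theorems 2 and 3 then give the running times in (i) and (ii).

Both parts use the following observation. For any π and any α ∈ (0,2], there are w ∈ [0, Q_α(π) + ε/2] and τ ∈ [ε/4, B] such that

$$E_\pi\Big(1+\frac{J-w}{\tau}\Big)_+^\alpha\le\delta\Big(1-\frac{\varepsilon}{4B}\Big)^\alpha.\tag{6}$$

To see this, choose b so that τ₀ = (E_π(J−b)₊^α/δ)^{1/α} satisfies b + τ₀ ≤ Q_α(π) + ε/4 ≤ 2R. If b < 0, then τ₀ ≥ |b|/√δ. For either sign of b, it follows that (1−√δ)τ₀ ≤ 2R, so τ₀ ≤ 4R/(1−δ). Now put τ = τ₀ + ε/4 and w = b + τ. The left side of (6) equals δ(τ₀/τ)^α, which proves the observation.

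### A.1 Part (i)

Under upward rounding, Y_h ≤ b − J. By Theorem 2(i), the table policy from b has P(J > b) ≤ U₀(s₀,b), so each certificate is valid. A qualifying knot exists, because Theorem 2(ii) gives U₀(s₀,b) ≤ ζ < δ for large b.

Now fix any π and write T(x) = P_π(J > x). Take w and τ from (6) with α = γ. Let Z ∈ (0,1) be an independent random variable with P(Z > z) = (1−z)^γ. For every real y,

$$P(Z>-y)+\lambda P(Z<y)\le(1+y)_+^\gamma.$$

For y ≤ 0 this is an equality. For y > 0 the left side is at most 1 + λ min(y,1). By concavity, the right side is at least 1 + (2^γ−1) min(y,1), and 2^γ − 1 ≥ λ.

Substitute y = (J−w)/τ and take expectations. This gives

$$E\big[T(w-\tau Z)+\lambda T(w+\tau Z)\big]\le\delta\big(1-\varepsilon/(4B)\big)^\gamma\le\delta-\zeta.$$

Hence some z ∈ (0,B] satisfies T(w−z) + λT(w+z) ≤ δ − ζ.

Consider the scale with d ≤ z + ε/2 < 2d. Let b be the largest lattice point not exceeding w + ε/2. Then b − hΔ ≥ w − z. Since D ≥ 4d > 2z, also b + D − hΔ ≥ w + z. Because Ĵ ≤ J + hΔ, Theorem 2(ii) yields

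$$U_0(s_0,b)\le T(w-z)+\lambda T(w+z)+\zeta\le\delta.$$

So v ≤ b ≤ Q_γ(π) + ε for every π. ∎

This argument does not use finiteness of the cost lists. For general bounded costs, one value of g_t(s,·) needs O(n) evaluations of the cost distribution function per action and successor state. All knots have size O(B) and can be found by bisection. The running time remains polynomial in h, |𝒮|, |𝒜|, 1/γ and ℓ, where ℓ is defined with m = h|𝒮|²|𝒜|.

### A.2 Part (ii)

Take u(x) = x₊. Each certificate is valid by Theorem 3(i).

Fix any π, and take w and τ from (6) with α = 1 + γ. Put θ = τ/α, c = w − θ ≥ −B, and

$$F(x)=\theta\big(1+(x-\theta)/\tau\big)_+^\alpha.$$

Then E_πF(J−c) ≤ δθ by (6), and F(x) ≥ x₊ by Bernoulli's inequality.

Consider the scale with d ≤ γτ/64 < 2d, and let r = 2d. Then r ≤ γτ/32 and D ≥ 2τ + r. We claim that

$$u_r(x)+\lambda u_r(x-D)\le F(x)\qquad\text{for all }x.\tag{7}$$

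*Case x ≤ 2τ.* The second term vanishes. If |x| ≥ r, then u_r(x) = x₊ ≤ F(x). If |x| < r, then u_r(x) ≤ r, while

$$F(x)\ge\theta\Big(\frac\gamma\alpha-\frac r\tau\Big)^\alpha\ge\frac\tau2\Big(\frac\gamma4\Big)^{1+\gamma}\ge\frac{\gamma\tau}{32}\ge r.$$

Here we used that (γ/4)^γ decreases on (0,1], and so is at least 1/4.

*Case x > 2τ.* The left side of (7) is at most (1+λ)x. Put y = (x−θ)/τ ≥ 1. The convex function (1+y)^α − 1 − αy has zero value and zero slope at 0. Its second derivative is at least αγ/2 on [0,1]. It is therefore at least αγy/4 for y ≥ 1. Multiplying by θ gives

$$F(x)-x\ge\gamma(x-\theta)/4\ge\gamma x/8=\lambda x.$$

This proves (7). Theorem 3(ii) now gives

$$v\le c+\theta+\zeta/\delta=w+\varepsilon/2\le Q_{1+\gamma}(\pi)+\varepsilon.\qquad∎$$

### A.3 Part (iii)

Scale the costs to be integers. Let N be the numerator of δ times a common denominator of all trajectory probabilities. It can be chosen with polynomially many bits. For a deterministic policy, Q₀ is an integer and the infimum defining Q₁ is attained at an integer. So both are multiples of 1/N.

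For each b, the quantity E(J−b)₊^α is minimized by one of the finitely many deterministic policies. Hence Q\*_α is attained by such a policy. In particular, Q\*₁ ∈ ℤ/N.

Next, Q\*₂ = q + √q′ for rationals q and q′ of polynomial bit length. Indeed, for an optimal deterministic policy, the infimum is attained at some b with |b| ≤ B, by the estimate used for (6). If b is an integer, the claim is immediate. Otherwise, let p = P(J > b), which is positive at a minimizer. Let μ and V be the mean and variance of J given J > b. Near b, the objective is

$$b+\sqrt{(p/\delta)\big((\mu-b)^2+V\big)}.$$

At a stationary point, its value is μ + √((p/δ−1)V), as claimed.

If z ∈ ℤ/N and Q\*₂ < z ≤ R + 1, then

$$z-Q_2^*=\frac{(z-q)^2-q'}{z-q+\sqrt{q'}}\ge2^{-\mathrm{poly}},$$

where poly is a fixed polynomial in the input length. We can therefore choose ε, with polynomially many bits, so that (Q\*_{j+1}, Q\*_{j+1} + ε] contains no multiple of 1/N. Run Algorithm 1 with this ε and γ = 1, and round v down to a multiple of 1/N. The result lies between Q_j(π̂) and Q\*_{j+1}.

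All computations are rational. Each seed is a midpoint between two numbers of polynomial length. Each backward or forward step multiplies a common denominator by an integer whose length is a fixed polynomial in the input length. So all numbers have polynomial length. ∎

### A.4 Part (iv)

Let e_θ(x) = θe^{x/θ−1}, so that e_θ(x) ≥ x₊. Differentiation shows that

$$K_\theta(\pi)=\min_c\{c+E_\pi e_\theta(J-c)/\delta\}.\tag{8}$$

The minimizer is c = K_θ(π) − θ, where E_π e_θ(J−c) = δθ.

Set λ = 1, ζ = δε/4, W = log(2B/ζ), and θ₀ = ε/(4 + 4 log(1/δ)). Apply Theorem 3 for every multiple ϑ of η/(2W) in (0,2B] and every scale d = 2^iθ₀/8 ≤ η/8 with i ≥ 0, using

$$u(x)=\max\{0,\ x,\ e_\vartheta(x-\eta)-\zeta\},\qquad D=\lceil16BW/\eta\rceil d.$$

Return the pair with the least value v. There are O(Bℓ²/η) runs. In each, D/Δ = O(hBℓ/η) and log(2 + M/ρ) = O(Bℓ/η). This gives the stated running time.

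The output satisfies O_u(π̂) ≤ v. Since u(x) ≥ x₊, we get Q₁(π̂) ≤ v. Since u(x) ≥ e_ϑ(x−η) − ζ, identity (8) gives C(π̂) ≤ v + η + ε/4. As ε ≤ η, it remains to show that v ≤ C\* + ε.

Choose π and θ with K_θ(π) ≤ C\* + ε/4. Since K_θ(π) ≥ θ(1−δ), we have θ ≤ B. The function θ log E_π e^{J/θ} is nonincreasing in θ. So, after raising θ to θ₀ if necessary, we still have K_θ(π) ≤ C\* + ε/2. Consider the run with

$$\theta\le\vartheta\le\theta+\frac{\eta}{2W},\qquad d\le\min(\theta/4,\eta/8)<2d.$$

In this run, D ≥ θW.

The inverse function e_t^{-1}(z) = t(1 + log(z/t)) has t-derivative log(z/t). This is at least −W when z ≥ ζ and t ≤ 2B. Hence e_ϑ(x−η) ≤ max{ζ, e_θ(x−η/2)}, and so

$$u(x)\le\max\{x,\ e_\theta(x-\eta/2)\}.$$

Let r = 2d and a = r/θ ≤ 1/2, and note that η/2 ≥ 2r. Average the last bound at x − r and x + r. If the linear branch is active at both points, the average is x ≤ e_θ(x). In each of the other three cases, it is at most ½(e^a + e^{−3a})e_θ(x). The factor ½(e^a + e^{−3a}) is convex in a and is at most 1 at a = 0 and a = 1/2. Therefore u_{2d} ≤ e_θ.

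Finally, Theorem 3(ii) with c = K_θ(π) − θ gives

$$v\le K_\theta(\pi)+\theta e^{-W}+\zeta/\delta\le C^*+\frac\varepsilon2+\frac\varepsilon8+\frac\varepsilon4\le C^*+\varepsilon.\qquad∎$$
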